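# HOW MANY EXAMPLES DOES A STEERING DIRECTION REQUIRE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A steering direction is estimated from finitely many activation contrasts. Recent work bounds the number of independent contrasts needed under a covariance bound, but covers only small angles and leaves a gap of order $1/\delta$ at failure probability $\delta$. What is the required sample size when angle and confidence are both free? We determine it up to universal constants for every dimension $d\ge2$, signal strength, acute angle, and $\delta\le0.05$. The answer contains a term with no Gaussian counterpart. When the contrast magnitude equals the noise level and $\delta\le1/d$, this term is
$$\left(\frac{d\log^2(1/\delta)}{\log\big(e+d/\log(1/\delta)\big)}\right)^{1/3}.$$
In high dimension, that many examples are necessary even to obtain a vector positively correlated with the target. A procedure that screens contrasts against held-out data attains the bound. A finite-field construction shows that no procedure can do better.

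## 1 Introduction

Contrastive steering methods average activation differences and intervene along the resulting vector (Rimsky et al., 2024). The target of this average is the *population contrast*, its expectation under the construction recipe. Anonymous (2026, Thm. 1) studies the number $m_\star$ of examples needed to locate the target direction within angle $\varepsilon$ with probability $1-\delta$. For contrast magnitude $a$, covariance at most $\sigma^2I_d$, and sufficiently small $\varepsilon$ and $\delta$, that theorem gives
$$\max\Big\{1,\frac{c\sigma^2(d-1)}{a^2\sin^2\varepsilon}\Big\}\le m_\star\le\Big\lceil\frac{\sigma^2d}{\delta a^2\sin^2\varepsilon}\Big\rceil.\tag{1}$$
How does $m_\star$ depend on confidence, and what happens at larger angles?

Sub-Gaussian mean estimation supplies part of the answer. With $L=\log(1/\delta)$, normalizing the estimator of Lugosi & Mendelson (2019) requires $O\big(L+\sigma^2(d+L)/(a^2\sin^2\varepsilon)\big)$ examples. This argument first estimates the mean to within a fraction of its length. At coarse resolution, a direction can be found with far fewer data than that step needs.

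We find that heavy tails change the problem in this range. A few contrasts can reverse the sign of an estimate while leaving all inner products within the sample unchanged. There is a sharp sample size beyond which they can no longer hide (Secs. 2.2 and 4).

**Contributions.**

- **The required sample size is determined in all parameters.** Our bounds match up to universal constants, including all logarithmic factors. The upper bound needs no prior location for the direction (Thm. 1).
- **Heavy tails have a polynomial cost for direction estimation.** At coarse resolution, the optimal sample size exceeds the Gaussian one by a factor that can reach $d^{1/3}$, up to logarithms (Sec. 4.2).
- **The factor $1/\delta$ is sometimes necessary.** For $a\le\sigma$ and $d\ge\delta^{-3}$, every procedure needs order $\sigma^2/(a^2\delta)$ examples, however coarse the resolution (Cor. 2).

## 2 Setup and Motivation

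We state the estimation problem and then explain informally where the new term comes from.

### 2.1 Preliminaries and Setup

**Population class.** We use the class of Anonymous (2026), extended to all $0<\varepsilon<\pi/2$. Fix $d\ge2$, $a,\sigma>0$, a unit vector $u_0$, and $K\ge3$. The class $\mathcal P_\varepsilon$ contains the laws on $\mathbb R^d$ with
$$\mathbb EW=au,\qquad \|u\|=1,\qquad \angle(u,u_0)\le K\varepsilon,\qquad \operatorname{Cov}(W)\preceq\sigma^2I_d .$$
Taking $K\ge\pi/\varepsilon$ leaves the direction unrestricted.

**Required sample size.** A procedure receives iid observations and the class parameters, and may be randomized. It fails unless it returns a unit vector $\widehat w$ with $\angle(\widehat w,u)\le\varepsilon$. We write $m_\star$ for the smallest positive sample size at which some procedure has failure probability at most $\delta$ throughout $\mathcal P_\varepsilon$.

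**Notation.** The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only universal constants. Matrix norms are operator norms. Put
$$\kappa:=\frac{a^2}{\sigma^2},\qquad L:=\log\frac1\delta,\qquad \ell:=\log\Big(e+\frac dL\Big),\qquad L_1:=\log\Big(e+\frac1{\max\{\kappa,1\}\,d\,\delta^3}\Big).$$
We assume $\delta\le1/20$, so that $1\le L_1\le4L$.

### 2.2 Motivating Examples

These calculations take $a=\sigma=1$ and $n\ll d$. They are heuristic and are not used in the proofs.

**Contrasts of ordinary length can reverse a sum.** The sum of $n$ contrasts typically projects to about $n$ along $u$. A group of $k$ nearly orthogonal contrasts has a sum of length about $\sqrt{kd}$. If that sum points along $-u$, it reverses the estimate unless $n\gtrsim\sqrt{kd}$. At confidence $1-\delta$, groups of size up to about $k=L/\ell$ must be considered.

**The remaining data can expose the group.** The direction in which the group does harm is the mean itself, so other observations carry information about it. They estimate the group's projection on $u$ to within about $\sqrt{kdL/n}$. A projection of $-n$ therefore becomes visible once $n^3\gtrsim kdL$. This replaces the square-root scale by $(dL^2/\ell)^{1/3}$.

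## 3 Estimating a Direction by Held-Out Screening

At coarse resolution, we average the observations in blocks to obtain $Y_1,\dots,Y_{2N}$ and proceed in three steps.

1. **Prune.** Among sets $I\subseteq\{1,\dots,N\}$ with $|I|\ge3N/4$, choose one minimizing $\|\sum_{i\in I}Y_iY_i^\top\|$.
2. **Screen.** Use $Y_{N+1},\dots,Y_{2N}$ to estimate the projections on $u$ of small subsets of $I$. Delete the contrasts with the lowest estimates.
3. **Report.** Normalize the sum of the contrasts that remain in $I$.

Pruning controls the length of the sum, and screening controls its sign. Depending on the confidence level, the screen deletes nothing, one small subset, or a fixed fraction of individual contrasts. At finer resolutions, a centered version of pruning suffices. Appendix B gives all parameters.

## 4 Theoretical Limits at Every Resolution

### 4.1 Sample Size, Angle, and Confidence

**Theorem 1 (Required sample size under a covariance bound).** *Define*
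$$A:=\kappa\min\Big\{\sin^2\varepsilon,\ \frac Ld\tan^2\varepsilon\Big\},\qquad B:=\min\{\kappa,\kappa^{2/3}\}\Big(\frac{L_1\min\{L_1,\ell\}}d\Big)^{1/3}.$$
*For all $d\ge2$, $a,\sigma>0$, $K\ge3$, $0<\varepsilon<\pi/2$, and $0<\delta\le1/20$,*
$$m_\star\ \asymp\ \underbrace{1+\frac L{\log(1+A)}}_{M_{\rm ang}}\ +\ \underbrace{\min\Big\{\frac1{\kappa\delta},\ \frac{L_1}{\log(1+B)}\Big\}}_{M_{\rm ori}}.\tag{2}$$
*The upper bound is attained by a procedure that does not use $u_0$ and is valid for every unit vector $u$.*

The *angular term* $M_{\rm ang}$ depends on the requested resolution, whereas the *orientation term* $M_{\rm ori}$ does not. The logarithms in the denominators matter for strong signals, where fewer than $L$ observations can suffice. For $\varepsilon\le\pi/4$, which includes the range of (1), the theorem reduces to
$$m_\star\asymp1+\frac{L}{\log\big(1+\kappa\sin^2\varepsilon\cdot L/(d+L)\big)}.\tag{3}$$

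### 4.2 The Cost of Heavy Tails

**Corollary 2 (Signals no larger than the noise).** *If also $a\le\sigma$, then*
$$m_\star\asymp\frac{\sigma^2}{a^2}\Big(d\cot^2\varepsilon+\frac L{\sin^2\varepsilon}+\Psi\Big),\qquad \Psi:=\min\Big\{\frac1\delta,\ \Big(dL_1\max\Big\{1,\frac{L_1}\ell\Big\}\Big)^{1/3}\Big\}.\tag{4}$$
*Here $\Psi=1/\delta$ when $\delta\ge d^{-1/3}$, and $\Psi\asymp(dL^2/\ell)^{1/3}$ when $\delta\le1/d$. For Gaussian laws in the class, the upper bound holds without $\Psi$.*

For example, take $a=\sigma$, $\delta=1/d$, and $\cos\varepsilon=d^{-1/2}$. The following sample sizes result.

| Result | Order of sample size |
|---|---|
| Chebyshev upper bound in (1) | $d^2$ |
| Normalized sub-Gaussian mean estimator | $d$ |
| **Theorem 1, necessary and sufficient** | $(d\log d)^{1/3}$ |
| Sufficient for Gaussian observations | $\log d$ |

Thus the Gaussian rate, which two moments deliver for Euclidean mean estimation, is unattainable for directions at coarse resolution.

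## 5 Related Work

**Directional precision.** Anonymous (2026) introduces the problem and proves (1) using Assouad's method and Markov's inequality. When $\kappa\sin^2\varepsilon\lesssim1+d/L$, the rate (3) already follows from Lugosi & Mendelson (2019) and standard Gaussian lower bounds. We do not claim that case as new. Our main contribution is the orientation term, with matching bounds, and the resulting formula for all parameters.

**Heavy-tailed mean estimation.** Lee & Valiant (2022) and Gupta et al. (2024) sharpen the constants for Euclidean error. Lugosi & Mendelson (2020) obtain direction-dependent accuracy, with an additive term involving the covariance spectrum. For isotropic noise and $d\gg L$, these error bounds exceed $a$ until the sample size has order $\sigma^2d/a^2$. The orientation term lies below that scale. Our two-point bound follows the shared-atom argument of Devroye et al. (2016).

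**Pruning and robust testing.** Lemma 4 adapts the subset selection of Charikar et al. (2017), based on the barrier method of Batson et al. (2012), to an adjustable rejection probability. The intersection argument in Appendix B.1 is the resilience argument of Steinhardt et al. (2018). Our held-out scores are classical medians of means.

The closest methodological work is that of Canonne et al. (2023) on testing a Gaussian mean under contamination. It uses sample splitting and correlations between observations and their sum. The adaptive-contamination rate stated there, credited to Narayanan (2022), also yields $n^3\approx dL^2$ up to logarithms if one substitutes $L$ corrupted points and unit signal. Our problem has no corrupted points. The harmful observations must come from the same law whose mean is the target, and they must respect its covariance bound.

## 6 Conclusion

Under a covariance bound, the sample size for a steering direction is the sum of an angular cost and an orientation cost. The first governs fine resolution. The second can dominate at coarse resolution, where it separates heavy-tailed from Gaussian observations.

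**Limitations, scope, and future work.** The bounds are worst-case, and we have not optimized their constants. The procedure uses $a/\sigma$ and searches over subsets; we do not show that (2) is attainable in polynomial time. We do not sharpen the anisotropic template bound of Anonymous (2026, Thm. 2), and we make no claim about the behavioral effect of an intervention.

## A Auxiliary results

Throughout the appendices, we rescale to $a=1$, so the covariance bound is $I_d/\kappa$. Write $\psi(x):=\log(1+x)$. For $x>0$ and $0<\theta\le1$, we use
$$\psi(\theta x)\ge\theta\psi(x),\qquad \psi(x^\theta)\ge\theta\psi(x),\qquad \frac1x\le\frac1{\psi(x)}\le1+\frac1x.\tag{5}$$

### A.1 Comparing the two terms

Call the parameters *coarse* if $\cos^2\varepsilon\le1/192$ and $d\ge L$. Put $A_0:=\kappa\sin^2\varepsilon\min\{1,L/d\}$.

**Lemma 3 (Reductions).** *(i) If the parameters are not coarse, then $A_0\le A\le192A_0$ and $M_{\rm ori}\lesssim M_{\rm ang}$.*

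*(ii) If they are coarse and $\kappa<1$, then each of $M_{\rm ang}$ and $M_{\rm ori}$ is comparable to $1/\kappa$ times its value at $\kappa=1$.*

*Proof.* (i) If $d<L$, then $A=A_0$. Otherwise $\sin^2\varepsilon\le\tan^2\varepsilon\le192\sin^2\varepsilon$, which gives the comparison.

Let $\tilde\kappa:=\min\{\kappa,\kappa^{2/3}\}$, so $B\ge\tilde\kappa(L_1/d)^{1/3}$. The function $x/\psi(\tilde\kappa(x/d)^{1/3})$ is nondecreasing because its denominator is concave and vanishes at zero. Also $\tilde\kappa(L/d)^{1/3}\ge\min\{A_0,A_0^{2/3}\}$. Since $L_1\le4L$, (5) gives $M_{\rm ori}\le6L/\psi(A_0)\lesssim M_{\rm ang}$.

(ii) For $\kappa\le1$, the quantity $L_1$ does not depend on $\kappa$, and $A,B$ are proportional to $\kappa$. Moreover $A\le1$ and $B^3\le4L\ell/d\le6$. Hence $M_{\rm ang}\asymp L/A$ and $\psi(B)\asymp B$. □

### A.2 Pruning with an adjustable failure probability

**Lemma 4 (A large subset with small second moment).** *Let $Z_1,\dots,Z_N$ be iid with $\Sigma:=\mathbb EZ_1Z_1^\top\preceq\eta I$ and $\operatorname{tr}\Sigma\le\eta d$. Suppose $4\mid N$ and $0<p\le2^{-8}$. With probability at least $1-p^{N/8}$, some $I_*\subseteq\{1,\dots,N-1\}$ satisfies*
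$$|I_*|\ge\frac{3N}4,\qquad\Big\|\sum_{i\in I_*}Z_iZ_i^\top\Big\|\le\frac{2\eta(d+N)}p.$$

*Proof.* Assume $\Sigma\ne0$. We accept or reject the vectors in order. Let $V_t$ be the sum of $Z_iZ_i^\top$ over accepted $i\le t$, and put $b_t:=2\eta(d+t)/p$. We maintain
$$V_t\prec b_tI,\qquad\Phi_t:=\operatorname{tr}\big[\Sigma(b_tI-V_t)^{-1}\big]\le p/2 .$$
Both conditions hold at $t=0$. Given $V_t$, put $R:=(b_{t+1}I-V_t)^{-1}$. The resolvent identity gives
$$\gamma:=\Phi_t-\operatorname{tr}(\Sigma R)\ge(2\eta/p)\operatorname{tr}(\Sigma R^2)>0.$$
Accept $Z=Z_{t+1}$ if $Z^\top RZ+Z^\top R\Sigma RZ/\gamma<1$. In that case $Z^\top RZ<1$, so $V_{t+1}\prec b_{t+1}I$. The Sherman–Morrison formula then gives
$$\Phi_{t+1}=\operatorname{tr}(\Sigma R)+\frac{Z^\top R\Sigma RZ}{1-Z^\top RZ}\le\Phi_t.$$
Rejection also preserves both conditions.

Given the past, the acceptance statistic has expectation
$$\operatorname{tr}(\Sigma R)+\operatorname{tr}(\Sigma R\Sigma R)/\gamma\le p/2+\eta\operatorname{tr}(\Sigma R^2)/\gamma\le p.$$
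Each rejection therefore has conditional probability at most $p$. The probability of at least $N/4$ rejections is at most $2^Np^{N/4}\le p^{N/8}$. Otherwise at least $3N/4$ of the first $N-1$ vectors are accepted. □

### A.3 Few projections are large

**Lemma 5 (Large projections).** *Let $\xi_1,\dots,\xi_N$ be iid with $\mathbb E\xi_1^2\le\eta\le2^{-8}$.*

*(i) We have $\mathbb P\{\sum_i|\xi_i|>N/8\}\le256\eta/N$.*

*(ii) For an integer $k\ge1$, put $\tau:=N/(16k)$ and $O:=\{i:|\xi_i|>\tau\}$. Except with probability $2(256e\eta k/N)^k$, we have $|O|\le k$ and $\sum_{i\notin O}|\xi_i|\le N/8$.*

*Proof.* Since $\mathbb E|\xi_1|\le1/16$, part (i) is Chebyshev's inequality. For (ii),
$$\mathbb P\{|O|\ge k\}\le\binom Nk(\eta/\tau^2)^k\le(256e\eta k/N)^k.$$
Consider independent variables in $[0,\tau]$ with total second moment at most $v$. By Bennett's inequality, their sum exceeds its mean by $x$ with probability at most $(ev/(\tau x))^{x/\tau}$ (Boucheron et al., 2013, Thm. 2.9). Apply this to $|\xi_i|\mathbf 1\{|\xi_i|\le\tau\}$ with $v=N\eta$ and $x=N/16$. The resulting bound is again $(256e\eta k/N)^k$. □

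## B Sufficient sample size: Theorem 1

### B.1 Parameters that are not coarse

Put $p:=\min\{2^{-8},A_0^{-1/4}\}$ and $b:=\lceil32/(p^2A_0)\rceil$. Let $N$ be the least multiple of four with $N\ge8L/\log(1/p)$. Form $N$ block means $Y_i$ from $b$ observations each. Their covariance is at most $\eta I$, where $\eta:=1/(\kappa b)$.

Choose $y\in\mathbb R^d$ and a set $I$ with $|I|\ge3N/4$ to minimize $\|\sum_{i\in I}(Y_i-y)(Y_i-y)^\top\|$. Apply Lemma 4 to $Y_i-u$. With probability at least $1-\delta$, both $(u,I_*)$ and $(y,I)$ have objective value at most $H:=2\eta(d+N)/p$.

The intersection $I\cap I_*$ has at least $N/2$ elements. Projecting these observations along $y-u$ and using the triangle inequality gives $\sqrt{N/2}\,\|y-u\|\le2\sqrt H$. Since $1+d/N\le\max\{1,d/L\}/p$,
$$\|y-u\|^2\le\frac{16\eta}p\Big(1+\frac dN\Big)\le\frac{16\sin^2\varepsilon}{A_0bp^2}\le\frac{\sin^2\varepsilon}2.$$
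Hence $y\ne0$ and $\angle(y,u)\le\varepsilon$.

If $A_0\le2^{32}$, the sample size is $Nb\lesssim L/A_0$. Otherwise $b=1$ and $N\lesssim1+L/\log A_0$. In both cases $Nb\lesssim M_{\rm ang}$ by Lemma 3(i).

### B.2 Coarse parameters: reduction to a positive projection

By Lemma 3(ii) and averaging blocks of size $\lceil1/\kappa\rceil$, we may assume $\kappa\ge1$. Put $p_0:=2^{-18}$ and average further blocks of size $p_0^{-2}$. This gives iid vectors $Y_1,\dots,Y_{2N}$ with mean $u$ and covariance at most $\eta I$, where $\eta:=p_0^2/\kappa$. Let $N$ be the least multiple of 16 with
$$N\ge C(M_{\rm ang}+M_{\rm ori}),$$
where $C$ is a sufficiently large universal constant.

For $0<x\le\kappa$, define $p(x):=\min\{p_0,x^{-1/4}\}$. Then
$$\eta\le p(x)^2,\qquad\frac{\max\{1,1/x\}}{\log(1/p(x))}\lesssim\frac1{\psi(x)},\qquad\frac1{xp(x)}\lesssim\frac1{\psi(x)}.\tag{6}$$

Let $I$ be the pruned set from Sec. 3 and put $H:=\|\sum_{i\in I}Y_iY_i^\top\|$. We have $Y_iY_i^\top\preceq2uu^\top+2(Y_i-u)(Y_i-u)^\top$. For $\eta\le p\le p_0$, Lemma 4 therefore gives
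$$\mathbb P\{H>H_p\}\le p^{N/8},\qquad H_p:=6(N+\eta d/p).\tag{7}$$
This bound also holds conditionally on any single $Y_i$, because the subset in Lemma 4 omits a prescribed index.

Write $t_i:=u^\top Y_i$ and $T(S):=\sum_{i\in S}t_i$. Every $S\subseteq I$ satisfies $\|\sum_{i\in S}Y_i\|^2\le|S|H$. We will select $I'\subseteq I$ such that
$$\mathbb P\{T(I')\ge N/4\}\ge1-\delta/2.\tag{8}$$

To see that (8) suffices, take $p=p(A)$. By (6), for large $C$ we have $p^{N/8}\le\delta/2$ and $N\ge192L/(Ap)$. If $H\le H_p$ and $T(I')\ge N/4$, the normalized sum $\widehat w$ over $I'$ has positive projection on $u$, and
$$(u^\top\widehat w)^2\ge\frac{N^2/16}{NH_p}=\frac1{96\,(1+\eta d/(pN))}\ge\cos^2\varepsilon.$$
The last inequality uses $96\cos^2\varepsilon\le1/2$ and $\eta d\cos^2\varepsilon\le L/A$.

### B.3 Held-out scores

Fix $1\le\lambda\le4L$ and set
$$Q:=\min\{\kappa,B\},\qquad p:=p(Q),\qquad G:=\lceil12\lambda/\log(1/p)\rceil.$$
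Form $G$ groups of size $\lfloor N/G\rfloor$ from the second half of the sample. For $S\subseteq I$, let $\widehat T(S)$ be a median of the group averages of $Y_j^\top\sum_{i\in S}Y_i$.

**Lemma 6 (Score accuracy).** *Suppose $1\le k\le G$ and $\eta^2dk\le C_1\lambda^2/Q^3$. Suppose also that $N\ge C_0G\max\{1,1/Q\}$, where $C_0\ge48$ is sufficiently large in terms of $C_1$. Conditionally on any first half with $H\le H_p$, each $S\subseteq I$ with $|S|\le k$ satisfies*
$$\mathbb P\{|\widehat T(S)-T(S)|>N/48\}\le p^{G/2}.$$

*Proof.* A group average has mean $T(S)$ and variance at most $2kH_p\eta G/N$. By Chebyshev's inequality and $k,G\le N$, it misses by more than $N/48$ with probability at most
$$2^{15}\Big(\eta+\frac{\eta^2dkG}{pN^3}\Big)\le2^{15}\Big(p^2+C_1\Big(\frac G{QpN}\Big)^3\Big).$$
Here we used $\lambda\le G/p$. Furthermore,
$$\frac G{QN}\le\frac{\min\{1,1/Q\}}{C_0}\le\frac{(p/p_0)^4}{C_0}.$$
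For large $C_0$, the probability of a miss is thus at most $2^{16}p^2\le p/4$. The median misses only if at least half the groups do. This has probability at most $2^G(p/4)^{G/2}=p^{G/2}$. □

### B.4 Proof of the upper bound for coarse parameters

It remains to prove (8). We apply Lemma 5 to $\xi_i=t_i-1$.

**No deletion.** If $256\eta/N\le\delta/2$, take $I'=I$. Lemma 5(i) gives $T(I)\ge3N/4-N/8$ with the required probability. This covers the case $M_{\rm ori}=1/(\kappa\delta)$.

From now on, assume $M_{\rm ori}=L_1/\psi(B)$. Both remaining cases use $\lambda\asymp L_1$. Since $A\le\kappa$, (6) gives
$$G\max\{1,1/Q\}\lesssim1+\lambda/\psi(Q)\lesssim M_{\rm ang}+M_{\rm ori}.$$
The sample-size condition of Lemma 6 therefore holds for large $C$. The constants $C_1$ obtained below do not depend on $C_0$ or $C$.

**Deleting a subset when $\delta\le1/(\kappa d)$.** Here $L\le L_1\le4L$ and $\ell\le L_1$, so $B^3=\kappa^2L_1\ell/d$. Set
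$$\lambda:=\log(8/\delta),\qquad z:=\log\frac N{256e\eta G}.$$
Since $256e\eta\le\min\{p,1/\kappa\}$, we have
$$z\ge\log(1/p)\ge1,\qquad e^z\ge\frac\kappa B\ge\Big(\frac d{4L\ell}\Big)^{1/3}.$$
Together these imply $z\gtrsim\ell$.

If $z\ge\lambda$, then $256\eta/N\le\delta/8$ and no deletion is needed. Otherwise put $k:=\lceil\lambda/z\rceil$. Then $k\le G$ and $\lambda\le kz\le2\lambda$. Also
$$\eta^2dk\le L_1\ell k/B^3\lesssim\lambda^2/Q^3,$$
so Lemma 6 applies.

Choose $\widehat S$ to minimize $\widehat T(S)$ over $S\subseteq I$ with $|S|\le k$, and put $I':=I\setminus\widehat S$. The number of candidate sets is at most
$$(eN/k)^k=(eG/k)^k(N/G)^k\le e^{G+kz}\le e^{G+2\lambda}.$$
On $H\le H_p$, all their scores are accurate to $N/48$, except with probability
$$e^{G+2\lambda}p^{G/2}\le e^{2\lambda}p^{G/4}\le e^{-\lambda}.$$
The event $H>H_p$ has probability at most $e^{-\lambda}$ by (7). The conclusion of Lemma 5(ii) fails with probability at most $2e^{-kz}\le2e^{-\lambda}$. These probabilities total at most $\delta/2$.

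Outside these events, $T(\widehat S)\le T(O\cap I)+N/24$. Since $k\le N/48$,
$$T(I')\ge T(I\setminus O)-\frac N{24}\ge\frac{3N}4-k-\frac N8-\frac N{24}\ge\frac N4.$$

**Deleting individual contrasts when $\delta>1/(\kappa d)$.** Take $\lambda:=L_1$. Since $\eta^2d\le d/\kappa^2\le L_1^2/B^3$, Lemma 6 applies to singletons. Obtain $I'$ by deleting the $N/8$ indices of $I$ with the lowest scores.

We have $N\ge CL_1/B\ge C(d/\kappa^2)^{1/3}$, and hence
$$\eta/N\le C^{-1}(\kappa d)^{-1/3}.\tag{9}$$
Apply Lemma 5(ii) with $k=3$, so that $\tau=N/48$. By (9) and $1/(\kappa d)<\delta$, its failure probability is at most $\delta/4$ for large $C$.

Call an index of $I$ *inaccurate* if its score differs from $t_i$ by more than $\tau$. Let $\mathcal E$ be the event that some index in $O\cap I$ is inaccurate, or that $O\ne\emptyset$ and at least $N/16$ indices are inaccurate. Take a union bound over the events $\{i\in O\}$. The conditional form of (7), Lemma 6, and Markov's inequality give
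$$\mathbb P(\mathcal E)\le\frac{N\eta}{\tau^2}\big(p^{N/8}+17p^{G/2}\big)\lesssim\frac\eta Ne^{-L_1}.$$
Since $e^{-L_1}\le e^{-L_1/3}\le(\kappa d)^{1/3}\delta$, (9) makes this at most $\delta/4$ for large $C$.

Suppose neither exceptional event occurs. If $O=\emptyset$, then $T(I')\ge5N/8-N/8$. Otherwise, a score below $-2\tau$ belongs to an index that is inaccurate or lies in $O$. There are at most $N/16+3\le N/8$ such indices, so all scores below $-2\tau$ are deleted. Every retained index of $O$ therefore has $t_i\ge-3\tau$, and
$$T(I')\ge\Big(\frac{5N}8-3\Big)-\frac N8-9\tau\ge\frac N4.$$
This proves (8) and the upper bound in (2). □

## C Necessary sample size: Theorem 1

We use one reduction twice. Let $0<\theta\le1$, and let $P$ have mean $u$ and covariance at most $I/(\theta\kappa)$. Mix $P$, with weight $\theta$, with the point mass at $u$. The mixture has mean $u$ and covariance at most $I/\kappa$. All $n$ observations come from $P$ with probability $\theta^n$. For every procedure, therefore,
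$$\mathbb P_{\rm mixture}\{\text{failure}\}\ge\theta^n\,\mathbb P_P\{\text{failure}\}.\tag{10}$$

### C.1 The angular term

Let $n=m_\star$.

**Two laws with a shared atom.** Choose a unit vector $u_1$ at angle $\min\{3\varepsilon,\pi\}>2\varepsilon$ from $u_0$. Then $r:=\|u_1-u_0\|\le3\varepsilon\le5\sin\varepsilon$. Compare the point mass at $u_0$ with the two-point law that has mean $u_1$ and mass $1/(1+\kappa r^2)$ at $u_0$. The latter has covariance norm $1/\kappa$.

No output succeeds for both laws. Considering the sample in which every observation equals $u_0$ gives
$$2\delta\ge(1+\kappa r^2)^{-n},\qquad\text{so}\qquad n\gtrsim L/\psi(\kappa\sin^2\varepsilon).\tag{11}$$
If $d\cos^2\varepsilon<24$, then $A\ge\kappa\sin^2\varepsilon/24$, and (11) already gives $n\gtrsim M_{\rm ang}$.

**Gaussian laws with inflated variance.** Assume $d\cos^2\varepsilon\ge24$. Draw $u$ uniformly from the cap of radius $\min\{3\varepsilon,\pi\}$ about $u_0$. We first show that every cap of radius $\varepsilon$ has prior mass at most $\exp(-d\cos^2\varepsilon/8)$.

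For $\varepsilon\ge\pi/3$, the prior is uniform on the sphere, and the mass is at most $\exp(-d\cos^2\varepsilon/2)$ (Ball, 1997, Lemma 2.2). For $\varepsilon<\pi/3$, use $\sin(3t/2)\ge(2/\sqrt3)\sin t$ on $[0,\pi/3]$. This gives
$$\int_0^{3\varepsilon/2}\sin^{d-2}t\,dt\ge\frac32\Big(\frac2{\sqrt3}\Big)^{d-2}\int_0^\varepsilon\sin^{d-2}t\,dt\ge e^{d/8}\int_0^\varepsilon\sin^{d-2}t\,dt,$$
which proves the mass bound.

Take observations from $N(u,I/(\theta\kappa))$, where $\theta:=\min\{1,d\cot^2\varepsilon/(400n\kappa)\}$. The mutual information $\mathcal I$ between $u$ and the sample is at most the average divergence from the law with mean $u_0$. Thus
$$\mathcal I\le\tfrac{25}2n\theta\kappa\sin^2\varepsilon\le d\cos^2\varepsilon/32.$$
If every success region has prior mass at most $\beta$, Fano's inequality bounds the success probability by $(\mathcal I+\log2)/\log(1/\beta)$ (Duchi & Wainwright, 2013). Here this is at most $1/4+(\log2)/3<1/2$. By (10), $\delta\ge\theta^n/2$, and in particular $\theta<1$.

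Put $x:=n/L$ and $y:=400\kappa(L/d)\tan^2\varepsilon$. Then $xy=1/\theta>1$ and $x\log(xy)\ge1/2$. If $x\le1$, this gives $x\psi(y)\ge1/2$. If $x>1$, then $x\psi(y)\ge\psi(xy)\ge\log2$. Combining these with (5), (11), and $n\ge1$ proves $n\gtrsim M_{\rm ang}$.

### C.2 Distributions that hide a sign reversal

Let $\operatorname{err}(N,\kappa)$ be the minimax probability of $\widehat w^\top u\le0$ from $N$ observations. The supremum is over all laws on $\mathbb R^d$ with a unit mean $u$ and covariance at most $I/\kappa$.

**Proposition 7 (Hidden reversals).** *Let $\kappa\ge1$ and $1\le\lambda\le N$.*

*(a) If $d\ge2^{15}\kappa^2N^3/\lambda$, then $\operatorname{err}(N,\kappa)\ge2^{-15}e^{-\lambda}/(\kappa N)$.*

*(b) If $1\le k\le\lambda$ is an integer and $d\ge2^{15}\kappa^2N^3/(k\lambda)$, then $\operatorname{err}(N,\kappa)\ge\frac12e^{-\lambda}(k/(ed))^k$.*

*Proof.* We specify a finite distribution through the Gram matrix of its atoms and then rotate it at random.

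**Parameters.** Let $J$ be the power of two in $[2N/\lambda,4N/\lambda)$. Choose depths $h_1,\dots,h_s\ge1$ as follows, and write $D:=\sum_{r=1}^sh_r^2$.

- For (a), take $s=2N$ and $h_r=4N/r$. Then $16N^2\le D\le27N^2$.
- For (b), take $s=k$ and $h_r=2N/k$. Then $D=4N^2/k$.

In both cases $D\ge\max\{sJ,N\}$. Let $q$ be the least power of two with $q^2\ge36\kappa^2JD$, and put $\nu:=\lceil\kappa\rceil$. Then $J\mid q$, $\nu\le q$, and $2q^2\le288\kappa^2JD\le d$.

**Indices.** The *regular* indices are the points of $V:=\mathbb F_q^2$. Fix $\nu$ distinct slopes $\beta\in\mathbb F_q$ and a map $g:\mathbb F_q\to\{1,\dots,J\}$ with fibers of equal size. For $c=(\beta,j)$, define the cell
$$V_c:=\{(x,y):g(\beta x+y)=j\}.$$
Each slope partitions $V$ into $J$ equal cells. Cells with different slopes meet in exactly $q^2/J^2$ points.

For each of the $\nu J$ cells, add *outlying* indices $(c,1),\dots,(c,s)$. Let $O$ be the set of these indices and put $m:=q^2+|O|$. Let $h^c\in\mathbb R^m$ equal $h_r$ at $(c,r)$ and zero elsewhere, and put $h:=\sum_ch^c$. Then
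$$|O|\le\|h\|_1\le\|h\|^2=\nu JD\le\frac{q^2}{18\kappa},\qquad m\le\frac{19q^2}{18}\le d.\tag{12}$$

**Gram matrix.** With $\rho:=q^2/(3\kappa)$, define
$$\Gamma:=\mathbf 1\mathbf 1^\top+\rho I-J\sum_c\big(h^c\mathbf 1_{V_c}^\top+\mathbf 1_{V_c}(h^c)^\top\big).$$
To check positivity, put $\phi_c:=J\mathbf 1_{V_c}-\mathbf 1_V$ and $F:=\sum_ch^c\phi_c^\top$. Expanding gives
$$\Gamma=(\mathbf 1-h)(\mathbf 1-h)^\top+\rho I+E,\qquad E:=-hh^\top+h\mathbf 1_O^\top+\mathbf 1_Oh^\top-F-F^\top.$$

Vectors $\phi_c$ with different slopes are orthogonal. Those with a common slope have Gram matrix $Jq^2I-q^2\mathbf 1\mathbf 1^\top\preceq Jq^2I$. The vectors $h^c$ are orthogonal and have squared norm $D$. Since $O$ and $V$ are disjoint,
$$\|F+F^\top\|=\|F\|\le q\sqrt{JD}\le\rho/2.$$
By (12), the other terms of $E$ have total norm at most $3\|h\|^2\le\rho/2$. Hence $0\preceq\rho I+E\preceq2\rho I$. In particular, $\Gamma$ is the Gram matrix of some vectors $x_1,\dots,x_m\in\mathbb R^d$.

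**Moments.** Give these vectors equal probabilities, and let $\mu$ be their mean. With $\Pi:=I-\mathbf 1\mathbf 1^\top/m$, the covariance has norm
$$\frac{\|\Pi\Gamma\Pi\|}m\le\frac{\|h\|^2+2\rho}m\le\frac1\kappa.$$
Also $\|\mu\|^2=1+\rho/m-2q^2\|h\|_1/m^2\ge1$ by (12). For every orthogonal $U$, the uniform law on the vectors $Ux_j/\|\mu\|$ therefore belongs to the class defining $\operatorname{err}(N,\kappa)$.

Put $t_j:=x_j^\top\mu=(\Gamma\mathbf 1)_j/m$. Each regular index lies in exactly $\nu$ cells, so all regular indices have the same value
$$t_0:=1+(\rho-\|h\|_1)/m\in[1,4/3].$$
An outlying index has $t_{(c,r)}=1+(\rho-h_rq^2)/m$. By (12),
$$t_0-t_{(c,r)}\ge\tfrac{17}{19}h_r\ge t_0h_r/2.\tag{13}$$

**Indistinguishable samples.** Call an index sequence $\omega=(\omega_1,\dots,\omega_N)$ *clean* if its entries are distinct and it never contains both an index $(c,r)$ and a point of $V_c$. All clean sequences have the same positive definite Gram matrix $\mathbf 1\mathbf 1^\top+\rho I_N$. Fix $y_1,\dots,y_N\in\mathbb R^d$ with this Gram matrix. For each clean $\omega$, there is an orthogonal $U_\omega$ with $x_{\omega_i}=U_\omega y_i$ for all $i$.

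Fix a procedure and let $U$ be Haar distributed. Write
$$U^\top\widehat w\big(Uy_1/\|\mu\|,\dots,Uy_N/\|\mu\|\big)=\sum_i\alpha_iy_i+w_\perp,$$
where $w_\perp$ is orthogonal to every $y_i$. Multiply $U$ on the right by the reflection that fixes the span of the $y_i$ and negates its complement. Haar invariance shows that $(\alpha,w_\perp)$ and $(\alpha,-w_\perp)$ have the same law.

Now condition on a clean $\omega$. Since $UU_\omega$ is Haar distributed, the inner product of the output with $U\mu$ has the law of
$$\sum_i\alpha_it_{\omega_i}+w_\perp^\top U_\omega^\top\mu .$$
The law of $(\alpha,w_\perp)$ does not depend on $\omega$, and the second term is symmetric given $\alpha$. Averaging over $U$ and $\omega$ gives
$$\operatorname{err}(N,\kappa)\ge\frac12\inf_{\alpha\in\mathbb R^N}\mathbb P_\omega\Big\{\omega\text{ is clean and }\sum_i\alpha_it_{\omega_i}\le0\Big\}.\tag{14}$$

**Counting reversals.** We have $N\le D\le q^2/(36J)$ and $|O|=\|h\|^2s/D\le q^2/(18J)$. Hence any prescribed set of positions receives distinct regular indices outside a prescribed cell with probability at least
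$$\Big(\frac{q^2(1-1/J)-N}m\Big)^N\ge\Big(1-\frac{13}{12J}\Big)^N\ge e^{-2N/J}\ge e^{-\lambda}.\tag{15}$$
The second inequality uses $J\ge2$.

If $\sum_i\alpha_i\le0$, every sequence of distinct regular indices belongs to the event in (14). Its probability is then at least $e^{-\lambda}$, which suffices for both parts. Otherwise, rescale so that $\sum_i\alpha_i=1$.

For (a), place one outlying index $(c,r)$ at position $i$, and fill the other positions as in (15), avoiding $V_c$. By (13), the resulting sequence belongs to the event whenever $r\le2N\min\{\alpha_i,1\}$. If $\alpha_i\ge1/(2N)$, at least $N\min\{\alpha_i,1\}$ values of $r$ qualify. The sum of $\min\{\alpha_i,1\}$ over these positions is at least $1/2$. There are thus at least $\nu JN/2$ choices of $(i,c,r)$, and they give disjoint events. Their total probability is at least
$$\frac{\nu JN}{2m}e^{-\lambda}\ge\frac{\kappa JN\,e^{-\lambda}}{2\cdot288\cdot27\,\kappa^2JN^2}\ge\frac{2^{-14}e^{-\lambda}}{\kappa N}.$$

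For (b), the $k$ largest coefficients $\alpha_i$ sum to at least $k/N$. Place the $k$ outlying indices of one fixed cell at these positions in any order, and fill the rest as in (15), avoiding that cell. The outlying indices share a value of $t_j$, with $t_0-t_j\ge t_0N/k$. Hence $\sum_i\alpha_it_{\omega_i}\le0$. These sequences have total probability at least $k!\,m^{-k}e^{-\lambda}\ge(k/(ed))^ke^{-\lambda}$.

Substituting into (14) proves both parts. □

### C.3 The orientation term

By Lemma 3(i) and Appendix C.1, we may assume that the parameters are coarse. Then $K\varepsilon\ge\pi$, so the direction is unrestricted and $\operatorname{err}(m_\star,\kappa)\le\delta$. It suffices to prove that
$$\kappa\ge1,\quad d\ge L,\quad\operatorname{err}(N,\kappa)\le2\delta\qquad\Longrightarrow\qquad N\gtrsim M_{\rm ori}.\tag{16}$$

**Reduction from weak signals.** Suppose $\kappa<1$, and put $\theta:=\min\{1,2\kappa\}$. Given $X$ with unit mean and covariance at most $I$, output $X/\theta$ with probability $\theta$ and zero otherwise. This preserves the mean and gives covariance at most $I/\kappa$.

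By Markov's inequality, producing $m_\star$ such observations uses at most $N:=\lceil4\kappa m_\star\rceil$ copies of $X$ with probability at least $1/2$. Simulating conditionally on this event gives $\operatorname{err}(N,1)\le2\delta$. By (11), $\kappa m_\star\gtrsim1$, so $N\lesssim\kappa m_\star$. Now (16) at $\kappa=1$ and Lemma 3(ii) give $m_\star\gtrsim M_{\rm ori}$.

**Proof of (16).** Suppose $N\le\zeta M_{\rm ori}$ for a small universal $\zeta>0$. Put $y:=L_1/N$. Then
$$\kappa N\delta\le\zeta,\qquad B\le e^{\zeta y}-1\le\zeta ye^{\zeta y}.\tag{17}$$
The shared-atom argument with opposite means gives $4\delta\ge(1+4\kappa)^{-N}$. Hence $N\log(5\kappa)\ge L/2$ and $y\le8\log(5\kappa)$.

Set $\theta:=\max\{1/\kappa,e^{-y/32}\}$ and $\kappa':=\theta\kappa\ge1$. The bound on $y$ gives $\theta\le2e^{-y/32}$. By (10),
$$\operatorname{err}(N,\kappa)\ge e^{-L_1/32}\operatorname{err}(N,\kappa').\tag{18}$$
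Choose
$$\lambda:=\min\{N,\max\{1,L_1/32\}\},\qquad k:=\min\{N,\max\{1,\lfloor L_1/(256\ell)\rfloor\}\}.$$
Then $1\le k\le\lambda\le N$, and
$$\lambda\gtrsim\frac{L_1}{\max\{1,y\}},\qquad k\gtrsim\frac{L_1}{\min\{L_1,\ell\}\max\{1,y\}}.$$
Using the definition of $B$ and (17), for $\zeta\le1/96$ we obtain
$$\frac{\kappa'^2N^3}{k\lambda d}\lesssim e^{-y/16}\max\{1,y\}^2\frac{B^3}{y^3}\le\zeta^3\max\{1,y\}^2e^{-y/32}\lesssim\zeta^3.$$
For small $\zeta$, the dimension condition of Proposition 7(b) therefore holds at $\kappa'$. When $k=1$, so does that of Proposition 7(a).

*Case $L_1\ge256\ell$.* Here $\lambda\le L_1/32\le L/8$ and $k\le L/(64\ell)\le d$. Since $x\log(ed/x)$ increases on $(0,d]$,
$$k\log\frac{ed}k\le\frac L{64\ell}\log\frac{64ed\ell}L\le\frac{3+\log64}{64}L\le\frac L4.$$
Proposition 7(b) and (18) give $\operatorname{err}(N,\kappa)\ge\frac12e^{-L/2}>2\delta$, a contradiction.

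*Case $L_1<256\ell$.* Here $k=1$. Proposition 7(a) and (18) give
$$\kappa N\delta\gtrsim e^{-L_1/16}.\tag{19}$$
If $\kappa d\delta^3\ge1$, then $L_1\le2$, and (19) contradicts (17) for small $\zeta$. Otherwise $\delta^3\le4e^{-L_1}/(\kappa d)$. Since $\kappa^2/d\le B^3$ and $y\le L_1$, (17) gives
$$\kappa N\delta\le2e^{-L_1/3}BN\le2\zeta L_1e^{(\zeta-1/3)L_1}\lesssim\zeta e^{-L_1/16}.$$
This again contradicts (19) for small $\zeta$. Thus (16) holds, and Theorem 1 is proved. □

## D Scope and implications

**Simplified forms.** Equation (3) follows from Lemma 3(i). For Corollary 2, $\kappa\le1$ gives $A\le1$, so
$$M_{\rm ang}\asymp L/A\asymp\kappa^{-1}\big(d\cot^2\varepsilon+L/\sin^2\varepsilon\big).$$
By (5), $\Psi/\kappa\le M_{\rm ori}\le\Psi/\kappa+L_1$. Since $L_1\lesssim M_{\rm ang}$, this proves (4).

If $\delta\ge d^{-1/3}$, the cube root in $\Psi$ is at least $d^{1/3}\ge1/\delta$. If $\delta\le1/d$, then $\ell\le L_1\asymp L$ and $(dL^2/\ell)^{1/3}\le1/\delta$. These facts give the two stated forms of $\Psi$.

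**Gaussian comparison.** For Gaussian observations, put $v:=\sqrt{2\log(2/\delta)}$. Gaussian concentration shows that, with probability at least $1-\delta$, the sample mean satisfies
$$u^\top\bar W\ge1-\frac v{\sqrt{n\kappa}},\qquad\|(I-uu^\top)\bar W\|\le\frac{\sqrt d+v}{\sqrt{n\kappa}}.$$
Its angle to $u$ is then at most $\varepsilon$ once $n\kappa\ge4v^2+4(\sqrt d+v)^2\cot^2\varepsilon$. This proves the last assertion of Corollary 2. □

**Effective dimension.** The upper-bound proof uses the ambient dimension only through the trace condition in Lemma 4. It therefore holds in any finite dimension when $\operatorname{Cov}(W)\preceq\sigma^2I$ and $\operatorname{tr}\operatorname{Cov}(W)\le\sigma^2d$. In particular, it applies to independent template means under those two bounds, without a locality condition.
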